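# Clique Finding and Fast Weighted Set Packing Approximation

Claude

*Autonomous unpublished manuscript*

Weighted $k$-set packing is a special case of the maximum weight independent set problem in $(k+1)$-claw-free graphs. The greedy algorithm approximates the latter within a factor of $k$ in nearly linear time. The asymptotically optimal ratio $k/4$ has recently been reached, but on graphs only with an exponent that grows with $k$ or with the accuracy.

We give fast randomized algorithms for graphs with $n$ vertices and $m$ edges. For every $\epsilon>0$ and all sufficiently large $k$, they attain the ratio $(1/2+\epsilon)k$ in time $O((n+m)^{1+\epsilon})$, the ratio $(1/3+\epsilon)k$ in time $O((n+m)^{1.19})$, and the ratio $(5/16+\epsilon)k$ in time $O((n+m)^{1.63})$. All three come from one reduction to a promise problem: find a clique of size $t$ in a graph that contains a larger clique of fixed size. The reduction has a converse. For $1/3<\rho<1/2$ and large $k$, the best exponent of $n$ at which the ratio $\rho k$ can be attained in claw-free graphs equals the exponent of the promise problem for $t=3$. For $5/16<\rho<1/3$ it equals the exponent for $t=4$.

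*Key Words:* set packing, weighted independent set, claw-free graphs, clique detection, fine-grained complexity, approximation algorithms.

## 1. INTRODUCTION

This paper is about the time needed to approximate the following problem.

> *Weighted Claw-Free Independent Set.* The input is a vertex-weighted graph in which no vertex has $k+1$ pairwise nonadjacent neighbors. The goal is an independent set of largest total weight.

Such graphs are called $(k+1)$-claw-free. They include the intersection graphs of sets of size at most $k$, for which the problem is weighted $k$-set packing.

The greedy algorithm has performance ratio $k$. Chandra and Halldórsson [4] obtained $2(k+1)/3$ by always making the local improvement with the best payoff. One step of their algorithm takes time $O(nk^2\Delta^k)$, where $\Delta$ is the maximum degree, and they asked whether comparable ratios are possible with a milder dependence on $k$. Berman [2] reached $(k+1)/2+\epsilon$ with steps of the same cost. Berman and Krysta [3] reached about $0.646k$ by inserting only two vertices at a time. For unit weights, $k/3+O(1)$ was obtained in quasi-polynomial time by Halldórsson [12], and for set packing with fixed $k$ in polynomial time; see Cygan [6]. For weighted set packing, leading constants below $1/2$ were obtained by Neuwohner [19] and later by others, including Taziki and Zenklusen [20].

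The best leading constant is now known to be $1/4$. Hajiaghayi and Mittal [11] attain $k/4+o(k)$ in claw-free graphs in time $n^{F(k)}$. Hu, Ma, Wu, Zhang, and Chen [13] attain $(1/4+\epsilon)k+O_\epsilon(1)$ in time $n^{O_\epsilon(1)}$. No smaller constant is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [16, 17]. For set systems, [11] also gives a linear-time algorithm with a factor exponential in $k$. It gives as well an algorithm whose exponent is polynomial in $1/\epsilon$, and announces a polylogarithmic exponent.

These results leave open what lies between the greedy algorithm and polynomials of very high degree. Which ratios can be had in almost linear time? What must be computed in order to do better?

There is an obvious obstacle. A graph with independence number $k$ is $(k+1)$-claw-free. On such a graph, an algorithm with ratio below $k/(t-1)$ must find $t$ independent vertices, that is, a $t$-clique of the complement. We show that for ratios above $5k/16$ this is the only obstacle. Call an algorithm a *$t$-finder* if, for some constant $q$, it finds $t$ independent vertices in any graph that has $q$ of them. Put
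$$\rho_t=\max\left\{\frac1t,\ \frac{t+1}{4t}\right\}.$$
Our main result, Theorem 4.7, turns any $t$-finder with running time $O(n^\gamma)$, $\gamma\ge2$, into a randomized algorithm with running time $O((n+m)^{\gamma/2+\epsilon})$. Its ratio is $(\rho_t+\epsilon)k$ for all sufficiently large $k$. Known clique algorithms then give the following bounds, whose constants do not depend on $k$.

| $t$ | Ratio, for large $k$ | Time |
|---|---|---|
| 2 | $(1/2+\epsilon)k$ | $O((n+m)^{1+\epsilon})$ |
| 3 | $(1/3+\epsilon)k$ | $O((n+m)^{1.19})$ |
| 4 | $(5/16+\epsilon)k$ | $O((n+m)^{1.63})$ |

To our knowledge, no earlier algorithm for claw-free graphs improved the greedy ratio by a constant factor in almost linear time.

A converse reduction shows that the best exponent of $n$ for the ratio $\rho k$ is a step function of $\rho$ above $5/16$. On the intervals $(1/2,1)$, $(1/3,1/2)$, and $(5/16,1/3)$ it equals the best exponent of a 2-, 3-, and 4-finder, respectively. This equality needs no complexity assumption. We do not determine the exponents of 3- and 4-finders themselves, nor the curve between $1/4$ and $5/16$. The constants hidden in our bounds, including the lower bound on $k$, are very large.

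The outline of the algorithm is that of Hajiaghayi and Mittal [11]. A fractional guess of the optimum is rounded by committing to small independent sets, their cost is measured by a quadratic potential in the style of Motzkin and Straus [18], and the guess is corrected when the rounding gets stuck. We correct the guess by reweighting, as in Clarkson [5], and we put geometric means of weights in the potential where [11] has arithmetic means. The new part is the improvement step. It commits to only $t$ vertices at a time, makes many commitments in one pass, and works with whatever sets the finder returns. It uses partitions by random neighborhoods, a known route to regularity lemmas [10, 14], and a form of dependent random choice [9].

Section 2 states the algorithm and bounds its running time. Section 3 analyzes the potential, assuming a guarantee for the improvement step. That step is constructed in Section 4. The converse reduction is in Section 5, and open questions are in Section 6.

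## 2. DEFINITIONS, NOTATION, AND PROBLEM STATEMENTS

Let $G=(V,E)$ have positive vertex weights $w_v$, and let $|G|=|V|+|E|$. We write $N[v]$ and $N[S]$ for closed neighborhoods, and $\alpha(G)$ for the independence number. For a vector $x$ indexed by $V$, put $x(S)=\sum_{v\in S}x_v$, $|x|=x(V)$, and $w\cdot x=\sum_v w_vx_v$. We call $x(S)$ the *mass* of $S$. We fix an optimal solution $O$, of weight $OPT$. Claw-freeness is used only through
$$|O\cap N[v]|\le k\qquad(v\in V).\tag{1}$$

The input consists of $k$, the weights, and adjacency lists. Real arithmetic and elementary random sampling have unit cost. A randomized algorithm has *performance ratio* $R$ if, with probability at least $2/3$, it returns an independent set of weight at least $OPT/R$. The letter $n$ always denotes the number of vertices of the original input, even when a subgraph is being processed. *Nearly linear* means linear up to a factor $(\log n)^{O(1)}$.

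**DEFINITION 2.1.** Let $t\ge2$ and $\gamma\ge2$. A *$t$-finder of exponent $\gamma$* is a randomized algorithm, together with a constant $q\ge t$, with the following behavior. On a graph $F$ with $N$ vertices it runs in time $O(N^\gamma)$ and either returns $t$ independent vertices or fails. If $\alpha(F)\ge q$, it fails with probability at most $1/2$.

Through Section 4 we fix such a finder and a number $0<\epsilon\le1/10$. *Constants* may depend on these, but not on $k$ or the graph.

We first bound the weights by a standard shifting argument, also used in [11, 13].

**LEMMA 2.2.** *Let $a=\lceil1/\epsilon\rceil$. A general instance can be handled in $a$ passes, each of which solves instances on vertex-disjoint induced subgraphs with weights scaled to $[1,a^a]$. If these are all solved within a factor $R$, the result is within a factor $(R+\epsilon k)/(1-\epsilon)$ of optimal.*

*Proof.* In pass $j$, delete the vertices with $\lfloor\log_a w_v\rfloor\equiv j\pmod a$. The rest fall into blocks of $a-1$ consecutive levels, and weights in different blocks differ by a factor greater than $a$. Solve the blocks from heaviest to lightest, each time removing the neighbors of the vertices already chosen.

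In some pass the deleted part of $O$ weighs at most $\epsilon\,OPT$. Let $I$ be the solution of that pass. By (1), each $v\in I$ removes vertices of $O$ of total weight at most $\epsilon kw_v$ from lighter blocks. Hence $(1-\epsilon)OPT\le(R+\epsilon k)w(I)$. ∎

We may therefore assume that $h_v=\sqrt{w_v}$ lies in $[1,H]$ for a constant $H$.

### The Algorithm CLAWIMP

For a vector $y\ge0$ and a function $f$ on $V$, define
$$Q(f)=\sum_u\sum_{v\in N[u]}y_uy_vf(u)f(v),\qquad \Phi(y)=2\sum_vh_vy_v-\sum_u\sum_{v\in N[u]}y_uy_v .$$
For an independent set $I$, the *potential* is
$$\Psi=(\rho_t+\epsilon)\,w(I)+\Phi(y).$$

The vector $y$ is *trimmed* if $y(N[v])\le h_v$ whenever $y_v>0$. To trim $y$, scan the vertices once. At each $v$ with $y(N[v])>h_v$, decrease $y_v$ by $\min\{y_v,\,y(N[v])-h_v\}$. Put
$$\operatorname{slack}(y)=\sum_v y_v\bigl(h_v-y(N[v])\bigr).$$

The improvement step has the following specification, which is proved in Section 4.

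**PROPOSITION 2.3.** *There are constants $0<b\le1$, $\Lambda\ge1$, and $K$, and a randomized procedure* IMPROVE *with expected running time $O(|G|^{\gamma/2}n^{2\epsilon})$. Given a nonzero trimmed vector $y$, it returns one of the following with probability $1-O(n^{-8})$.*

*(a) An independent set $P$ in the support of $y$, and a function $\varphi:V\to[-1,\Lambda]$, such that $(1+\varphi)y$ vanishes on $N[P]$ and*
$$Q(\varphi)\le(\rho_t+\epsilon)\,w(P)-b|y|.$$

*(b) A set $Z$ in the support of $y$ with $y(Z)\ge b|y|$ and $|O\cap Z|\le K|y|$.*

The algorithm is as follows. The constants $J$ and $\nu$ are fixed in Section 3.

```
ROUND(μ)
  I ← ∅;  y_v ← h_v μ_v for all v
  repeat J times
     trim y
     if 2H|y| ≤ ε(w·μ) or Ψ ≥ 8H²(w·μ) then
        add to I a maximal independent subset of the support of y
        return (I, ∅)
     else if slack(y) ≥ b|y|/4 then y ← (1 + b/(4H)) y
     else call IMPROVE(y)
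        in case (a): I ← I ∪ P;  y ← (1 + φ) y
        in case (b): return (I, Z)
  return (I, ∅)

CLAWIMP(G)
  x_v ← 1/n for all v
  repeat ⌊ln n /(νε)⌋ + 1 times
     Z₀ ← ∅
     for each v: if x(N[v] − Z₀) > (1+ε)k then Z₀ ← Z₀ ∪ N[v]
     μ ← x/((1+ε)k) outside Z₀, and 0 on Z₀
     (I, Z₁) ← ROUND(μ)
     multiply each x_v by 1 + νw_v
     divide x_v by 1 + ε/2 for each v in Z₀ ∪ Z₁
  output the heaviest set I that was found
```

In ROUND, the support of $y$ stays disjoint from $N[I]$, so $I$ stays independent.

### Complexity Analysis

CLAWIMP makes $O(\log n)$ calls to IMPROVE, and the rest of its work is nearly linear. The subgraphs in one pass of Lemma 2.2 are disjoint, and $\gamma\ge2$. The total expected time is therefore $O((n+m)^{\gamma/2}n^{3\epsilon})$. There are $O(n\log n)$ calls in all, so with probability $1-O(n^{-6})$ every call meets its specification. We assume in Section 3 that this happens.

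## 3. PROOF TECHNIQUE

The vector $x$ is a guess of the incidence vector of $O$. The vector $y$ describes the part of the guess that has not yet been spent, and $\Phi(y)$ measures its worth. Informally, the analysis rests on three facts.

*Property 1.* The potential starts at no less than the value of the scaled guess.

*Property 2.* Each step raises the potential in proportion to the mass that remains.

*Property 3.* If the rounding gets stuck, it has found a set on which the guess clearly overestimates $O$.

The first two make ROUND end quickly, with a good solution unless it gets stuck. By the third, it cannot get stuck too often.

**LEMMA 3.1.** *If $\mu(N[v])\le1$ for all $v$, then initially $\Psi\ge w\cdot\mu$.*

*Proof.* Since $h_uh_v\le(w_u+w_v)/2$, the double sum in $\Phi$ is at most $\sum_u w_u\mu_u\,\mu(N[u])\le w\cdot\mu$. The linear term is $2\,w\cdot\mu$. ∎

**LEMMA 3.2.** *Trimming does not decrease $\Psi$. Scaling $y$, or applying case (a), increases $\Psi$ by at least $b^2|y|/(16H)$.*

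*Proof.* The derivative of $\Phi$ in $y_v$ is $2(h_v-y(N[v]))$. It is nonpositive while $y_v$ is being trimmed, which proves the first claim. For the second, expand
$$\Phi((1+\varphi)y)-\Phi(y)=2\sum_vy_v\varphi(v)\bigl(h_v-y(N[v])\bigr)-Q(\varphi).$$
For the constant function $\varphi=b/(4H)$ we have $Q(\varphi)\le\varphi^2H|y|$, and the first term is at least $b^2|y|/(8H)$. This gives the bound for scaling. In case (a), the first term is at least $-2\operatorname{slack}(y)\ge-b|y|/2$, because $\varphi\ge-1$ and $y$ is trimmed. So $\Psi$ grows by at least $b|y|/2$. ∎

**LEMMA 3.3.** *There are constants $J$, $\zeta>0$, and $k_0$ with the following property. If $k\ge k_0$ and $\mu(N[v])\le1$ for all $v$, then the output $(I,Z)$ of* ROUND *satisfies either*
$$Z=\emptyset\quad\text{and}\quad w(I)\ge\frac{1-\epsilon}{\rho_t+\epsilon}\;w\cdot\mu,\tag{2}$$
*or*
$$\mu(Z)\ge\zeta\,w\cdot\mu\quad\text{and}\quad|O\cap Z|\le k\mu(Z).\tag{3}$$

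*Proof.* Write $X=w\cdot\mu$. An iteration that does not return has $|y|>\epsilon X/(2H)$ and $\Psi<8H^2X$. By Lemma 3.2 it raises $\Psi$ by more than $b^2\epsilon X/(32H^2)$. So with $J=\lceil256H^4/(b^2\epsilon)\rceil+1$, the procedure returns from inside the loop.

If it returns because $2H|y|\le\epsilon X$, then $\Phi(y)\le\epsilon X$, and (2) follows from $\Psi\ge X$.

Suppose it returns because $\Psi\ge8H^2X$. Each vertex of the support dominates mass at most $H$. A maximal independent subset of the support therefore has weight at least $|y|/H\ge\Phi(y)/(2H^2)$. The output weighs at least $\Psi/(2H^2)\ge4X$, which implies (2) as $\rho_t>1/4$.

Finally, suppose it returns in case (b). Throughout, $y\le B\mu$ for the constant $B=H(1+\Lambda)^J$. Hence
$$\mu(Z)\ge b|y|/B\ge b\epsilon X/(2HB),\qquad|O\cap Z|\le K|y|\le(KB/b)\,\mu(Z).$$
Take $\zeta=b\epsilon/(2HB)$ and $k_0=KB/b$. ∎

*The Performance of the Outer Loop.* Set $\zeta'=\min\{\epsilon/H^2,\zeta/2\}$ and $\nu=\epsilon^2\zeta'/12$.

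**LEMMA 3.4.** *For $k\ge k_0$,* CLAWIMP *finds a solution within a factor*
$$\frac{(1+\epsilon)(\rho_t+\epsilon)}{(1-\epsilon)^2(1-2\epsilon)}\,k$$
*of optimal.*

*Proof.* The scan that builds $Z_0$ ensures that $\mu(N[v])\le1$ for all $v$. It also expresses $Z_0$ as a disjoint union of sets, each of which has $x$-mass above $(1+\epsilon)k$ and lies in a closed neighborhood. By (1) and Lemma 3.3, the set $Z=Z_0\cup Z_1$ satisfies
$$|O\cap Z|\le x(Z)/(1+\epsilon).$$

Consider
$$\operatorname{Div}(x)=|x|-\sum_{v\in O}(1+\ln x_v).$$
This is nonnegative, and initially at most $|O|\ln n\le OPT\ln n$. In one iteration, $|x|$ grows by at most $\nu\,w\cdot x-\frac{\epsilon}{2+\epsilon}x(Z)$. Since $\nu H^2\le\epsilon$, the sum of logarithms grows by at least $(1-\epsilon)\nu\,OPT-\frac\epsilon2|O\cap Z|$. The change in $\operatorname{Div}(x)$ is therefore at most
$$\nu\bigl(w\cdot x-(1-\epsilon)OPT\bigr)-\frac{\epsilon^2}{12}\,x(Z).$$
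This is at most $-\nu\epsilon\,OPT$ if $w\cdot x\le(1-2\epsilon)OPT$, and also if $x(Z)\ge\zeta'\,w\cdot x$. By the choice of the number of iterations, there is one in which neither holds.

In that iteration, $Z_0$ contributes at most $H^2x(Z)\le\epsilon\,w\cdot x$ to $w\cdot x$. Thus
$$w\cdot\mu\ge\frac{(1-\epsilon)\,w\cdot x}{(1+\epsilon)k}\ge\frac{(1-\epsilon)(1-2\epsilon)\,OPT}{(1+\epsilon)k}.$$
The bound on $x(Z)$ also gives $\mu(Z_1)<\zeta\,w\cdot\mu$. So (3) fails, and (2) gives the claim. ∎

## 4. PERFORMANCE ANALYSIS OF THE IMPROVEMENT STEP

We now prove Proposition 2.3. To see the idea, suppose that every neighborhood is a union of cliques that barely touch one another. Deleting a clique of mass $d$ costs $d^2$ in $Q$. If $t$ independent vertices have the same heaviest clique in their neighborhoods, they share its cost, and Lemma 4.4 shows that they then pay at most $\rho_t$ per unit of weight.

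In a general graph, sampled regions called *hubs* take the place of the cliques. The $t$ vertices may now cover quite different parts of a common hub. We repair this by moving the lost mass onto similar vertices that survive, so that the hub is charged as if only one vertex had been chosen. A random filter forces the finder to leave enough survivors.

Restrict $G$ to the support of $y$, so that $y(N[v])\le h_v\le H$ for every $v$. Mass refers to $y$ from now on. Define
$$\langle f,f'\rangle=\sum_vy_vf(v)f'(v),\qquad\|f\|^2=\langle f,f\rangle,\qquad(Af)(v)=\sum_{u\in N[v]}y_uf(u).$$
The operator $A$ is self-adjoint, and $Q(f)=\langle f,Af\rangle$. The *contact* of two sets is
$$\lambda(S,S')=y(S\cap S')+\langle1_S,A1_{S'}\rangle.$$
It is subadditive in each argument. Exchanging the order of summation gives
$$\sum_vy_v\,y(N[v]\cap S)\le Hy(S),\qquad\sum_vy_v\,\lambda(N[v],S)\le2H^2y(S).\tag{4}$$

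Suppose that $\varphi_1,\dots,\varphi_s$ take values in $[-1,\Lambda]$ and vanish outside sets $W_1,\dots,W_s$, respectively. Their *gluing* equals $\varphi_i$ at vertices that lie only in $W_i$. It equals $-1$ at vertices in several of the sets, and $0$ elsewhere. In particular, it is $-1$ wherever some $\varphi_i$ is $-1$.

**LEMMA 4.1.** *If $\lambda(W_i,W_1\cup\dots\cup W_{i-1})\le z$ for every $i$, then the gluing $\varphi$ satisfies*
$$Q(\varphi)\le\sum_iQ(\varphi_i)+10H\Lambda^2sz.$$

*Proof.* If $f$ and $f'$ are bounded by $\Lambda$ in absolute value and differ on a set of mass $z'$, then
$$|Q(f)-Q(f')|=|\langle f-f',A(f+f')\rangle|\le4H\Lambda^2z'.$$
Let $\tilde\varphi_i$ be $\varphi_i$ with its values on the earlier sets replaced by zero. Then $Q(\tilde\varphi_i)\le Q(\varphi_i)+4H\Lambda^2z$. The $\tilde\varphi_i$ have disjoint supports, so the cross terms in $Q(\sum_i\tilde\varphi_i)$ total at most $2\Lambda^2sz$. Finally, $\varphi$ differs from $\sum_i\tilde\varphi_i$ on a set of mass at most $sz$. ∎

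The next lemma shows that on a set of bounded mass, $A$ is controlled by its values at a bounded number of sampled vertices. We call these *probes*.

**LEMMA 4.2.** *For all $M,\eta>0$ and $0<\pi\le1/10$ there are constants $T,\delta>0$ and an integer $r\ge1$ with the following property. Let at most $n$ sets $B$ be given, each of mass at most $M$. Let $X_g$, $g\in V$, be independent Poisson variables of mean $Ty_g$, and put*
$$\Gamma=\{g:X_g>0\},\qquad\Gamma(B)=\{g\in\Gamma:y(N[g]\cap B)\ge\delta\}.$$
*There is a randomized test that accepts each $B$ with probability at least $1-\pi$. With probability at least $1-n^{-10}$, every accepted $B$ satisfies:*

1. *$|\Gamma(B)|\le r$.*
2. *If $f:V\to[-1,1]$ vanishes outside $B$, and $Af$ vanishes on $\Gamma(B)$, then $\|Af\|\le\eta$.*

*The sets $\Gamma(B)$ and the test are computed in expected time nearly linear in $|G|+\sum_B|B|$.*

*Proof.* Define
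$$F(u,v)=y(N[u]\cap N[v]),\qquad\hat F(u,v)=\frac1T\sum_{g\in N[u]\cap N[v]}X_g,\qquad Y_B=\frac1T\sum_gX_g\,y(N[g]\cap B).$$
For a function of two vertices write $\|F\|_B^2=\sum_{u,v\in B}y_uy_vF(u,v)^2$. The variable $\hat F(u,v)$ has mean $F(u,v)$ and variance at most $H/T$. So $\|\hat F-F\|_B^2$ has mean at most $M^2H/T$. By (4), $Y_B$ has mean at most $HM$.

Let $f$ be as in condition 2. Then
$$\|Af\|^2=\sum_{u,v}y_uy_vf(u)f(v)F(u,v).$$
With $\hat F$ in place of $F$, this sum becomes $\frac1T\sum_gX_g(Af)(g)^2$, which is at most $\delta Y_B$. The Cauchy–Schwarz inequality gives
$$\|Af\|^2\le M\|\hat F-F\|_B+\delta Y_B.\tag{5}$$

Set $z=\eta^2/(6M)$, $T=4M^2H/(\pi z^2)$, and $\delta=\pi\eta^2/(8HM)$. By Markov's inequality, each of the events $\|\hat F-F\|_B>z$ and $Y_B>4HM/\pi$ has probability at most $\pi/4$.

Draw $O(\log n)$ further independent copies of $\hat F$. Accept $B$ if $Y_B\le4HM/\pi$ and more than half of the copies are within $2z$ of $\hat F$ in the norm $\|\cdot\|_B$. By the Chernoff bound, more than half of the copies are within $z$ of $F$, except with probability $\min\{\pi/2,n^{-11}\}$. So $B$ is accepted with probability at least $1-\pi$. Outside the exceptional event, acceptance implies $\|\hat F-F\|_B\le3z$, and (5) gives condition 2. Condition 1 follows from $|\Gamma(B)|\le TY_B/\delta$.

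If a copy $\hat F'$ comes from variables $X'_g$, then
$$\|\hat F-\hat F'\|_B^2=\frac1{T^2}\sum_{g,g'}(X_g-X'_g)(X_{g'}-X'_{g'})\;y(N[g]\cap N[g']\cap B)^2 .$$
All nonzero terms, and the numbers $y(N[g]\cap B)$, are found by listing the pairs of sampled vertices in $N[u]$ for each $u\in B$. The expected number of such pairs is constant for each $u$. ∎

### Construction of the Hubs

We choose constants in the following order. First,
$$\theta=\frac{\epsilon}{20H},\quad\ell=\Bigl\lceil\frac{2q}\theta\Bigr\rceil,\quad\sigma=\frac{\theta}{2^{\ell+1}},\quad\tau=\frac{\epsilon\sigma}{2qH},\quad L=\frac{t+10}{\tau},\quad\Lambda=\exp(L/\theta).$$
Next, let $T,\delta,r$ be given by Lemma 4.2 for
$$M=H,\qquad\pi=\frac1{10},\qquad\eta=\eta_1=\frac{\theta}{14\Lambda^2t\sqrt{tH}}.$$
Then put
$$\xi=\min\Bigl\{\delta,\ \frac{\theta}{60H^2\Lambda^2(tr)^3}\Bigr\},\qquad\eta_2=\frac{\theta}{4\Lambda^2tr\sqrt{rH}}.$$

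*Step 1.* Apply Lemma 4.2, with the parameters above, to the sets $N[v]$. Write $\Gamma(v)$ for $\Gamma(N[v])$. The *residue* of $v$ is $D(v)=N[v]-N[\Gamma(v)]$. If $N[v]$ is accepted, then
$$\|A1_{D(v)}\|\le\eta_1.\tag{6}$$

*Step 2.* Call distinct probes $g,g'\in\Gamma$ *linked* if $\lambda(N[g],N[g'])\ge\xi$. Select each probe independently with probability $1/2$. A *hub* is a connected component, with at most $r$ members, of the graph of links on the selected probes. The *region* of a hub $c$ is $B_c=N[c]$. Its mass is at most $rH$.

*Step 3.* Apply Lemma 4.2 afresh to the regions, with $M=rH$, $\eta=\eta_2$, and $\pi=1/(10r)$. Let $r_2$ be the resulting bound on the number of probes. Partition each accepted region into at most $2^{r_2}$ nonempty *cells*, according to membership in the closed neighborhoods of its new probes. Cells of different hubs are regarded as distinct. If $f$ vanishes outside $B_c$, satisfies $|f|\le\Lambda$, and has mean zero on every cell of $c$, then
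$$\|Af\|\le\Lambda\eta_2.\tag{7}$$
The new probes play no further role, and $\Gamma$ continues to denote the probes of Step 1.

*Step 4.* Declare each cell *closed* or *open* by a fair coin. Let $d_c$ be the total mass of the closed cells of $c$.

A vertex $v$ is *active* if the following conditions hold.

- $N[v]$ was accepted.
- $\Gamma(v)$ is a union of hubs with accepted regions. These are the *hubs of $v$*, and there may be none.
- A cell $a$ of a hub of $v$ is closed exactly when $y(N[v]\cap a)\ge(1-\theta)y(a)$.

Probes in different hubs are not linked. So for an active vertex $v$, with sums taken over its hubs,
$$(1-\theta)\sum_cd_c\le\sum_cy(N[v]\cap B_c)\le h_v+r^2\xi\le(1+\theta)h_v.\tag{8}$$

**LEMMA 4.3.** *There are constants $\beta>0$ and $C$ such that, with probability at least $\beta/2$, the active vertices have mass at least $\beta|y|$ and*
$$|\Gamma|\le C|y|,\qquad\sum_uy_u\,|\Gamma\cap N[u]|^2\le C|y|.\tag{9}$$

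*Proof.* Fix $v$. By (4), the vertices $g$ with $y(N[g]\cap N[v])\ge\delta$ have mass at most $H^2/\delta$. For each $g$, the vertices $g'$ with $\lambda(N[g],N[g'])\ge\xi$ have mass at most $2H^3/\xi$. The expected number of probes linked to a member of $\Gamma(v)$ is thus at most $r'=2T^2H^5/(\delta\xi)$.

With probability at least $4/5$, the set $N[v]$ is accepted and there are at most $10r'$ such probes. Given this, $\Gamma(v)$ becomes a union of hubs with probability at least $2^{-r-10r'}$. Their regions are then all accepted with probability at least $9/10$. The coins of Step 4 suit $v$ with probability at least $2^{-r2^{r_2}}$.

So every vertex is active with probability at least some constant $2\beta$. Since the active mass never exceeds $|y|$, it is at least $\beta|y|$ with probability at least $\beta$. The two quantities in (9) have means at most $T|y|$ and $(TH+T^2H^2)|y|$. For large $C$, Markov's inequality shows that (9) fails with probability at most $\beta/2$. ∎

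The construction takes nearly linear expected time. In particular, all contacts in Step 2 are obtained by listing, for each $u$ and each $v\in N[u]$, the pairs of probes $g\in N[u]$ and $g'\in N[v]$. We repeat the construction until the conclusions of Lemma 4.3 hold. The expected number of attempts is constant, so (6) and (7) are valid with probability $1-O(n^{-10})$.

### The Cost of a Commitment

Assign each active vertex that has a hub to one of its hubs with largest $d_c$. The vertices assigned to $c$ form the *class* $U_c$. An active vertex without hubs forms a class by itself.

Let $P$ be a set of active vertices. The *hubs of $P$* are those of its members. For an open cell $a$ of such a hub $c$, let $\sigma_P(a)$ be the fraction of $y(a)$ that lies outside $N[v]$ for every $v\in P$ having $c$ as a hub. The *damage* of $P$ is
$$\operatorname{dam}(P)=\sum_ay(a)\ln\frac1{\sigma_P(a)},$$
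summed over these cells. It may be infinite.

Call $P$ *admissible* if it is an independent $t$-subset of some $U_c$ with $\operatorname{dam}(P)\le L$, or a single active vertex without hubs. Put
$$W(P)=\bigcup_{v\in P}\bigl(N[v]\cup N[\Gamma(v)]\bigr).$$

**LEMMA 4.4.** *If $d_1\ge d_2\ge\dots\ge0$ is a finite sequence, then*
$$\frac{d_1^2}{t}+\sum_{i\ge2}d_i^2\le\rho_t\Bigl(\sum_id_i\Bigr)^2.$$

*Proof.* By monotonicity, $(\sum_id_i)^2\ge\sum_i(2i-1)d_i^2$. By summation by parts, it suffices to compare the partial sums of the coefficients, that is, to check $1/t+j-1\le\rho_tj^2$ for all $j\ge1$. For $j=1$ this is $\rho_t\ge1/t$. For $j\ge2$, both $(j-1)/j^2$ and $1/j^2$ are at most $1/4$. ∎

**LEMMA 4.5.** *For every admissible $P$ there is a function $\varphi:V\to[-1,\Lambda]$ that vanishes outside $W(P)$, equals $-1$ on $N[P]$, and satisfies*
$$Q(\varphi)\le(\rho_t+\epsilon/2)\,w(P).$$

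*Proof.* Call an open cell of a hub of $P$ *lost* if $\sigma_P(a)<1/\Lambda$. The masses of the lost cells sum to at most $L/\ln\Lambda=\theta$.

For a hub $c$ of $P$, let $S_c$ be the union of its closed and lost cells. On each other cell $a$ of $c$, let $f_c$ equal $1/\sigma_P(a)-1$ on the part counted by $\sigma_P(a)$, and $-1$ on the rest. Let $f_c$ be zero elsewhere. It has mean zero on every cell, so (7) applies. The function $\psi_c=f_c-1_{S_c}$ then satisfies
$$Q(\psi_c)=Q(1_{S_c})+\langle f_c-2\cdot1_{S_c},Af_c\rangle\le y(S_c)^2+2\Lambda^2\sqrt{rH}\,\eta_2 .$$

Let $\psi$ be the gluing of the $\psi_c$ along the regions $B_c$. The hubs of $P$ contain at most $tr$ probes in all. Each region therefore has contact at most $(tr)^2\xi$ with the union of the others. By Lemma 4.1 and the choice of $\xi$ and $\eta_2$,
$$Q(\psi)\le\sum_cy(S_c)^2+\theta\le\sum_cd_c^2+5H\theta+\theta.\tag{10}$$
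The second inequality uses $d_c\le2H$, from (8), and the bound on the lost mass.

If $P$ has hubs, its $t$ members are assigned to the same one. Charge a $1/t$ share of that hub's term $d_c^2$ to each member, and charge every other hub in full to a member that has it. Lemma 4.4 and (8) give
$$\sum_cd_c^2\le\rho_t\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^2\sum_{v\in P}h_v^2\le\rho_t(1+5\theta)\,w(P).\tag{11}$$

It remains to remove the residues. Let $D=\bigcup_{v\in P}D(v)$. The function $\psi$ equals $-1$ on $N[P]-D$. Put
$$\chi=(1+\psi)1_D,\qquad\varphi=\psi-\chi.$$
Then $\varphi$ has the required range and support, and equals $-1$ on $N[P]$. Since $0\le\chi\le2\Lambda1_D$, we have $A\chi\ge0$ and $\|\chi\|\le2\Lambda\sqrt{tH}$. By (6), $\|A\chi\|\le2\Lambda t\eta_1$.

The function $\psi$ is negative only on $N[P]$, on the sets $S_c$, and on overlaps of regions. Together these have mass at most
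$$tH+(2tH+\theta)+(tr)^2\xi\le5tH.$$
As $\psi\ge-1$, it follows that
$$Q(\varphi)-Q(\psi)=-2\langle\psi,A\chi\rangle+\langle\chi,A\chi\rangle\le\bigl(2\sqrt{5tH}+2\Lambda\sqrt{tH}\bigr)\,2\Lambda t\eta_1\le\theta .$$
With (10) and (11), we obtain $Q(\varphi)\le\rho_t(1+5\theta)w(P)+7H\theta$. The claim follows from $w(P)\ge1$, $\rho_t\le1/2$, and $\theta=\epsilon/(20H)$. ∎

### Using the Finder

The finder may return any independent $t$-set, so small damage must be enforced beforehand. Write $\operatorname{vol}(U)=\sum_{v\in U}|N[v]|$.

**LEMMA 4.6.** *There are a constant $K_0$ and a randomized search that, given $U\subseteq U_c$, runs in time $\operatorname{vol}(U)^{\gamma/2}\,n^\epsilon(\log n)^{O(1)}$ and returns a subset of $U$ or fails. Except with probability $O(n^{-9})$, a returned set is admissible, and failure implies $|O\cap U|<K_0$.*

*Proof.* The search makes $O(n^\epsilon\log n)$ independent trials. In a trial, for every open cell $a$ of a hub of $U$, draw $\lceil\tau y(a)\ln n\rceil$ points of $a$ independently, in proportion to $y$. Keep a vertex $v\in U$ if $N[v]$ contains none of the points drawn for its own hubs.

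On the kept vertices, run the minimum-degree greedy algorithm. If it finds fewer than $t$ vertices, run the finder. Return an independent $t$-set as soon as either succeeds.

If $N$ vertices are kept, the greedy algorithm finds at least $N^2/\operatorname{vol}(U)$ of them, by Turán's bound. So the finder is called only when $N^2<t\operatorname{vol}(U)$. This gives the running time.

A set $P\subseteq U$ is kept in its entirety with probability
$$\prod_a\sigma_P(a)^{\lceil\tau y(a)\ln n\rceil}.\tag{12}$$
This is at most $n^{-\tau\operatorname{dam}(P)}$. Since $\tau L=t+10$, a trial keeps some $t$-set of damage above $L$ with probability at most $n^{-10}$. This proves the claim about returned sets.

Now suppose that $|O\cap U|\ge K_0$. We show that, for large $K_0$, some $q$-set $P\subseteq O\cap U$ has $\sigma_P(a)\ge\sigma$ for every open cell of its hubs.

Each vertex has at most $r$ hubs. By the sunflower lemma [8], we can pass to a large subset of $O\cap U$ in which every hub belongs either to all members or to at most one. A cell of a hub with just one member has $\sigma_P(a)>\theta\ge\sigma$. The common hubs have at most $r2^{r_2}$ open cells. Color each $q$-subset $P$ by the set of those cells for which $\sigma_P(a)<\sigma$. By Ramsey's theorem, there are $\ell$ vertices whose $q$-subsets all have the same color.

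Consider an open cell $a$ of a common hub. The closed neighborhood of each of the $\ell$ vertices misses more than a $\theta$ fraction of $a$. By averaging, a fraction at least $\theta-q/\ell\ge\theta/2$ of $a$ is missed by $q$ or more of them. Hence some $q$-subset has $\sigma_P(a)\ge\theta/2^{\ell+1}=\sigma$. The common color is therefore empty, and any of these $q$-subsets will do.

For such a set $P$, the inequality $\ln(1/z)\le(1-z)/z$ and (8) give
$$\operatorname{dam}(P)\le\frac1\sigma\sum_ay(a)\bigl(1-\sigma_P(a)\bigr)\le\frac{2qH}{\sigma}=\frac\epsilon\tau .$$
By (12), a trial keeps $P$ with probability at least $n^{-\epsilon}\sigma^{qr2^{r_2}}$. Since $P$ is an independent $q$-set, the trial then succeeds with probability at least $1/2$. With a suitable constant in the number of trials, all of them fail with probability at most $n^{-9}$. ∎

*Proof of Proposition 2.3.* IMPROVE constructs the hubs and then visits the classes one at a time. It maintains the union $W$ of the sets $W(P_i)$ for the sets $P_i$ chosen so far, together with
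$$W'=W\cup\{u:y(N[u]\cap W)\ge\xi\}.$$
An active vertex $v$ is *spoiled* if $v\in W$, or if $y(N[u]\cap W')\ge\xi$ for some $u\in\{v\}\cup\Gamma(v)$.

A vertex without hubs is chosen if it is unspoiled when visited. For a class $U_c$, we apply Lemma 4.6 to its unspoiled vertices and choose the set returned, if any. With probability $1-O(n^{-8})$, all the guarantees above hold, and we assume this. Let $P_1,\dots,P_s$ be the chosen sets, and let $\varphi_i$ be their functions from Lemma 4.5. A small constant $\beta'>0$ is fixed below.

*Case 1: $s\ge\beta'|y|$.* The union $P$ of the $P_i$ is independent, because each was chosen outside the current $W$. When $P_i$ was chosen, $W(P_i)$ was a union of at most $t(r+1)$ closed neighborhoods, each meeting $W'$ in mass below $\xi$. Each such neighborhood has contact at most $\xi+H\xi+H\xi$ with $W$. Thus $\lambda(W(P_i),W)\le6Htr\xi$.

Let $\varphi$ be the gluing of the $\varphi_i$ along the sets $W(P_i)$. It equals $-1$ on $N[P]$. Since $60H^2\Lambda^2tr\xi\le\theta\le\epsilon/4$ and $w(P)\ge s$, Lemmas 4.1 and 4.5 give
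$$Q(\varphi)\le(\rho_t+\epsilon/2)w(P)+\epsilon s/4\le(\rho_t+\epsilon)w(P)-\epsilon\beta'|y|/4 .$$
We return $P$ and $\varphi$.

*Case 2: $s<\beta'|y|$.* We return the set $Z$ of active vertices that are unspoiled at the end.

We have $y(W)=O(s)$, and so $y(W')=O(s)$ by (4). Again by (4), the vertices $v$ with $y(N[v]\cap W')\ge\xi$ have mass $O(s)$. By Cauchy–Schwarz and (9), the number of probes $g$ with $y(N[g]\cap W')\ge\xi$ is at most
$$\frac1\xi\sum_{u\in W'}y_u\,|\Gamma\cap N[u]|\le\frac1\xi\sqrt{C\,y(W')\,|y|}.$$
Each probe lies in $\Gamma(v)$ for vertices $v$ of total mass at most $H^2/\delta$. The spoiled mass is therefore $O(s+\sqrt{s|y|})$. For a small enough constant $\beta'$, it is at most $\beta|y|/2$, and then $y(Z)\ge\beta|y|/2$.

Once a hub occurs in a chosen set, every active vertex with that hub is spoiled. Indeed, its probes $g$ satisfy $N[g]\subseteq W$ and $y(N[g])\ge\delta\ge\xi$. So $Z$ lies in the union of the sets on which the search failed. There are at most $|\Gamma|$ of these, and hence $|O\cap Z|\le K_0C|y|$.

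The proposition follows with $b=\min\{1,\epsilon\beta'/4,\beta/2\}$ and $K=K_0C$, once we check the running time. Each vertex enters $W$ and $W'$ at most once, so these sets and the masses that define spoiling are maintained in nearly linear time. Each hub occurs in at most one chosen set, so the same bound covers the computation of the $\varphi_i$. The classes are disjoint and $\gamma\ge2$, so the searches take total time $O(|G|^{\gamma/2}n^{2\epsilon})$. ∎

**THEOREM 4.7.** *Let $t\ge2$, and suppose there is a $t$-finder of exponent $\gamma\ge2$. For every $\epsilon>0$ there are a constant $k_0$ and a randomized algorithm with performance ratio $(\rho_t+\epsilon)k$ for weighted independent set in $(k+1)$-claw-free graphs, for all $k\ge k_0$. Its running time is $O((n+m)^{\gamma/2+\epsilon})$, with a constant independent of $k$.*

*Proof.* Lemmas 2.2 and 3.4 give the ratio $(\rho_t+O(\epsilon))k$, with an absolute implied constant, in expected time $O((n+m)^{\gamma/2}n^{3\epsilon})$. The error probability is $O(n^{-6})$, and inputs of bounded size can be solved exactly. Stop the algorithm at ten times the bound on its expected time, and rescale $\epsilon$. ∎

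**COROLLARY 4.8.** *For every $\epsilon>0$ and all sufficiently large $k$, randomized algorithms attain the ratios $(1/2+\epsilon)k$, $(1/3+\epsilon)k$, and $(5/16+\epsilon)k$ in times $O((n+m)^{1+\epsilon})$, $O((n+m)^{1.19})$, and $O((n+m)^{1.63})$, respectively.*

*Proof.* Testing all pairs is a 2-finder of exponent 2. A triangle can be found by multiplying two $N\times N$ matrices [15]. A 4-clique can be found by multiplying an $N\times N^2$ matrix by an $N^2\times N$ matrix [7]. These products take time $O(N^{2.372})$ and $O(N^{3.252})$ [1]. Apply these algorithms to the complement graph, and use Theorem 4.7 with $\epsilon$ small enough. ∎

For weighted $k$-set packing with $n$ sets, given as sorted lists, the intersection graph can be built in time $O(kn^2)$. For sufficiently large $k$, the ratio $(1/3+\epsilon)k$ is thus attained in time $O(kn^2+n^{2.38})$.

## 5. LOWER BOUND CONSTRUCTION

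We now show that a finder cannot be avoided. An arbitrary graph need not be claw-free, so we construct a short sequence of induced subgraphs, one of which is likely to have independence number exactly $k$.

**THEOREM 5.1.** *Fix $k\ge t\ge2$ and $\gamma\ge2$. Suppose a randomized algorithm runs in time $O(n^\gamma)$ and has performance ratio below $k/(t-1)$ on unweighted graphs with independence number $k$. Then there is a $t$-finder of exponent $\gamma'$ for every $\gamma'>\gamma$.*

*Proof.* We take $q=k$. Let $F$ have $N$ vertices and $\alpha(F)\ge k$. Put
$$p=\frac1{40k^2\ln(20N)},\qquad s=\Bigl\lceil\frac{\ln(20N)}p\Bigr\rceil.$$
Let $F_0=F$, and obtain $F_{i+1}$ from $F_i$ by deleting each vertex independently with probability $p$.

The graph $F_s$ has no vertices, except with probability $N(1-p)^s\le1/20$. To pass from $\alpha(F_i)\ge k+1$ to $\alpha(F_{i+1})\le k-1$, a step must delete two members of a fixed independent $(k+1)$-set of $F_i$. The probability that this ever happens is at most $sk^2p^2\le1/20$. So with probability at least $9/10$, some $F_i$ has independence number exactly $k$.

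Run the given algorithm on every $F_i$, cutting it off at its time bound and checking its output. On a graph with independence number $k$, it returns more than $t-1$ independent vertices with probability at least $2/3$. We succeed with probability at least $3/5$, in time $O(N^\gamma\log^2N)$. ∎

### 5.1. The Tradeoff between Time and Ratio

Let $\gamma_t$ be the infimum of the exponents of $t$-finders. Then $\gamma_2=2$, $\gamma_3\le2.372$, and $\gamma_4\le3.252$. Let $e(\rho)$ be the infimum of the numbers $\gamma\ge2$ such that, for every sufficiently large $k$, some randomized algorithm with running time $O(n^\gamma)$ has ratio $\rho k$ on weighted $(k+1)$-claw-free graphs. Here the implied constant may depend on $k$.

**THEOREM 5.2.**
$$e(\rho)=\begin{cases}2&\text{if }\ 1/2<\rho<1,\\ \gamma_3&\text{if }\ 1/3<\rho<1/2,\\ \gamma_4&\text{if }\ 5/16<\rho<1/3.\end{cases}$$
*These values remain the same if the inputs are restricted to unweighted graphs with independence number $k$, or if the implied constant must be independent of $k$.*

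*Proof.* The three intervals are $\rho_t<\rho<1/(t-1)$ for $t=2,3,4$. Since $n+m\le n^2$, Theorem 4.7 gives $e(\rho)\le\gamma_t$, with constants independent of $k$. Theorem 5.1 gives $e(\rho)\ge\gamma_t$, using only the restricted inputs. ∎

## 6. CONCLUSIONS

On the three intervals of Theorem 5.2, neither the weights nor the global structure of a claw-free graph affects the exponent of the running time. The hardest instances already occur among unweighted graphs with independence number $k$. This concerns graphs: for set systems with fixed $k$, the linear-time algorithm of [11] avoids the obstacle.

The interval $1/4<\rho\le5/16$ remains open. There, Theorem 5.1 gives $e(\rho)\ge\gamma_4$. Theorem 4.7 gives $e(\rho)\le\gamma_t\le t$ for every $t>1/(4\rho-1)$. We do not know whether $e(\rho)$ stays bounded as $\rho$ approaches $1/4$.

It would also be useful to know whether the promise makes clique finding easier, that is, whether $\gamma_3$ is smaller than the exponent of triangle detection. Finally, our constants come from Ramsey's theorem and from several exponential losses. An algorithm with polynomial dependence on $1/\epsilon$ would need a different construction.

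## REFERENCES

1. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, More asymmetry yields faster matrix multiplication, *in* "Proceedings, ACM-SIAM Symposium on Discrete Algorithms," 2025.
2. P. Berman, A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs, *Nordic J. Comput.* **7** (2000), 178–184.
3. P. Berman and P. Krysta, Optimizing misdirection, *in* "Proceedings, ACM-SIAM Symposium on Discrete Algorithms," 2003.
4. B. Chandra and M. M. Halldórsson, Greedy local improvement and weighted set packing approximation, *J. Algorithms* **39** (2001), 223–240.
5. K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM* **42** (1995), 488–499.
6. M. Cygan, Improved approximation for 3-dimensional matching via bounded pathwidth local search, *in* "Proceedings, IEEE Symposium on Foundations of Computer Science," 2013.
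7. F. Eisenbrand and F. Grandoni, On the complexity of fixed parameter clique and dominating set, *Theoret. Comput. Sci.* **326** (2004), 57–67.
8. P. Erdős and R. Rado, Intersection theorems for systems of sets, *J. London Math. Soc.* **35** (1960), 85–90.
9. J. Fox and B. Sudakov, Dependent random choice, *Random Structures Algorithms* **38** (2011), 68–99.
10. A. Frieze and R. Kannan, Quick approximation to matrices and applications, *Combinatorica* **19** (1999), 175–220.
11. M. Hajiaghayi and D. Mittal, Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection, arXiv:2612.07662, 2026.
12. M. M. Halldórsson, Approximating discrete collections via local improvements, *in* "Proceedings, ACM-SIAM Symposium on Discrete Algorithms," 1995, pp. 160–169.
13. M. Hu, J. Ma, J. Wu, A. Zhang, and Y. Chen, Almost tight bound for weighted $k$-set packing, arXiv:2612.06893, 2026.
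14. Y. Ishigami, A simple regularization of hypergraphs, preprint, 2006.
15. A. Itai and M. Rodeh, Finding a minimum circuit in a graph, *SIAM J. Comput.* **7** (1978), 413–423.
16. E. Lee and P. Manurangsi, Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs, *in* "Proceedings, Innovations in Theoretical Computer Science," 2024; arXiv:2309.04099.
17. D. Minzer and K. Z. Zheng, Near optimal alphabet-soundness tradeoff PCPs, *in* "Proceedings, ACM Symposium on Theory of Computing," 2024; arXiv:2404.07441.
18. T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán, *Canad. J. Math.* **17** (1965), 533–540.
19. M. Neuwohner, Passing the limits of pure local search for weighted $k$-set packing, *in* "Proceedings, ACM-SIAM Symposium on Discrete Algorithms," 2023.
20. M. Taziki and R. Zenklusen, Improved approximation for weighted $k$-set packing via a simple two-phase approach, arXiv:2611.20724, 2026.
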